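# Exactness of the biconvex $\ell_2-\ell_0$ reformulation at the limit of its algorithm, for generic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bechensteen, Blanc-Féraud and Aubert rewrote the constrained and penalized $\ell_2-\ell_0$ problems of localization microscopy as biconvex problems. Their exactness theorem applies to minimizers, whereas their algorithm is only guaranteed to reach a critical point, which may be infeasible. We extend exactness to the limit of the algorithm, with a threshold on the penalty parameter that is at most theirs. Let the data avoid finitely many hyperplanes, and fix any starting point and any constant step sizes. For all but countably many parameters above the threshold, the limit is a local minimizer of the exact problem, provided the columns on its support satisfy a rank condition. Under the same rank condition, the original choice of parameter works for almost all data when the preliminary stages are finite. Examples show that none of the three restrictions can be dropped in general.

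## 1. Introduction

Single-molecule localization microscopy (SMLM) builds a finely resolved image from many frames, each containing few emitters. On a grid, locating these emitters is a nonnegative sparse least-squares problem.

Bechensteen, Blanc-Féraud and Aubert [1], building on [2], express this problem through a functional $G(x,u)$ with a coupling constraint. They relax the constraint to obtain a biconvex functional $G_\rho$. Their main result is that, for a full rank matrix $A$ and $\rho>\sigma(A)\|d\|$, local and global minimizers of $G_\rho$ yield local and global minimizers of $G$.

Their algorithms, CoBic and PeBic, use Proximal Alternating Minimization (PAM) [3]. A limit of PAM is a critical point, and the theorem says nothing about such points. Infeasible critical points do exist above the threshold, and CoBic can converge to one (Section 5). How to avoid saddle points is left open in the conclusion of [1].

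We show that, for generic data and parameters and under a rank condition, the conclusion of the exactness theorem holds at the limit of PAM. The iteration is unchanged, and the starting point is not random.

## 2. Direct and inverse problem

### 2.1. The image formation model

A frame is a vector $d\in\mathbb R^P$, equal to $Ax$ plus noise. The vector $x\in\mathbb R^N_+$ holds the intensities, and $A\in\mathbb R^{P\times N}$ blurs and downsamples. In SMLM the entries of $A$ are nonnegative, but we allow any real matrix.

### 2.2. Formulation of the inverse problem

Let $f(x)=\frac12\|Ax-d\|^2$. For $1\le k<N$ and $\lambda>0$, the *constrained* and *penalized* problems are

$$\min_{x\ge0} f(x)\ \text{ s.t. }\ \|x\|_0\le k,\qquad\qquad \min_{x\ge 0} f(x)+\lambda\|x\|_0 .$$

### 2.3. State-of-the-art of sparse optimization

**Exact penalties.** Eliminating $u$ from $G_\rho$ gives the trimmed lasso in the constrained form and the capped-$\ell_1$ penalty in the penalized form. Global exactness of the trimmed lasso is studied in [4, 5]. Amir, Basri and Nadler [6] prove that its local minimizers are $k$-sparse when $\rho>\max_j\|a_j\|\,\|d\|$, where $a_j$ are the columns of $A$. Yagishita and Gotoh [7] obtain exactness at directionally stationary points, which are the local minimizers when the loss is convex. Bian and Chen [8] treat the capped-$\ell_1$ penalty for Lipschitz losses. None of these results covers all the critical points that PAM may reach. Other algorithms do reach directionally stationary points [9, 10].

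**Avoidance of saddle points.** The stable manifold method shows that many iterations avoid strict saddles from *almost every starting point*. This is known for smooth problems [11], for smooth alternating minimization [12], and for damped proximal methods [13]. Muşat and Boumal [14] combine it with a generic step size. The method does not cover the prescribed starting point of [1]. Moreover, the projections in PAM collapse open sets, so that a null set can have a preimage of positive measure. Generic nondegeneracy in sparse recovery is studied in [15].

**Contribution:** We prove exactness at the limit of PAM, for generic data and under a rank condition, in two settings. Statement 3 of Theorems 1 and 2 allows any starting point and excludes countably many $\rho$. Theorem 3 treats the starting point and the value of $\rho$ used in [1], for almost all data. Corollary 1 shows that any positive Tikhonov term replaces the rank condition of Theorems 1 and 2 by a mild condition on the columns.

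The proofs show that convergence to an infeasible point forces one of countably many scalar equations. We continue each equation analytically to $\rho=0$ and show that it fails there.

Statements 1 and 2 of Theorems 1 and 2 are included for completeness. The first is a small refinement of [1, 6], and the second uses the argument of Luo and Tseng [16].

**Notations:**

- $\|\cdot\|$ is the Euclidean norm and $\sigma(A)$ is the largest singular value of $A$.
- $A_J$ and $x_J$ are restrictions to an index set $J$.
- $\mathbf 1_T$ is the indicator vector of $T$, and $\mathbf 1$ is the vector of ones.
- "Analytic" means real analytic, and countable sets may be finite.

## 3. Exact reformulation

For $u\in[-1,1]^N$, let $I(u)$ be the indicator function of $\{\|u\|_1\le k\}$ in the constrained form, and $\lambda\|u\|_1$ in the penalized form. Set $I=+\infty$ outside this cube. For $x\geq0$ and $\rho>0$, define

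$$G_\rho(x,u)=f(x)+I(u)+\rho\langle\mathbf 1-u,x\rangle. \tag{1}$$

A pair in the domain of $G_\rho$ is *feasible* if $\langle \mathbf 1-u,x\rangle=0$, that is, if $u_j=1$ whenever $x_j>0$. The functional $G$ equals $G_\rho$ at feasible pairs and $+\infty$ elsewhere. A pair $(x,u)$ is *critical* if $x$ minimizes $G_\rho(\cdot,u)$ and $u$ minimizes $G_\rho(x,\cdot)$.

To treat both forms together, we set

- in the constrained form, $\lambda=0$ and $U=\{u\in[0,1]^N:\sum_j u_j\le k\}$;
- in the penalized form, $U=[0,1]^N$.

Replacing $u$ by its positive part does not increase $G_\rho$. On the polyhedron $\mathcal K=\mathbb R_+^N\times U$, the functional $G_\rho$ is a nonnegative quadratic function.

**The threshold.** Let $\bar\rho$ be the least nonnegative number such that

$$\langle a_j,d-Ax\rangle\le\bar\rho\quad\text{for all $j$ and all $x\ge0$ with }\langle Ax,d-Ax\rangle\ge0 .$$

Such a residual $d-Ax$ lies in the ball with center $d/2$ and radius $\|d\|/2$. Bounds of this type are familiar from safe screening [17]. Therefore

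$$\bar\rho\le\max_j\tfrac12\big(\|a_j\|\,\|d\|+\langle a_j,d\rangle\big)\le\max_j\|a_j\|\,\|d\|\le\sigma(A)\|d\| . \tag{2}$$

If $A$ has nonnegative entries, then $\bar\rho=\max(0,\max_j\langle a_j,d\rangle)$.

**Generic data.** Let $S$ and $T\neq\emptyset$ be disjoint index sets, and put $J=S\cup T$. Split $\mathbb R^J=E\oplus E^\perp$ as follows:

$$\begin{array}{lll}\text{constrained form:}& E=\{h\in\mathbb R^T:\sum_j h_j=0\},& E^\perp=\mathbb R^S\oplus\mathbb R\mathbf 1_T,\\ \text{penalized form:}& E=\mathbb R^T,& E^\perp=\mathbb R^S.\end{array}$$

Let $\Pi$ be the orthogonal projector onto $E$. Let $V=A_JE^\perp$, and let $Q$ be the orthogonal projector onto $V^\perp\subset\mathbb R^P$.

We call $d$ *generic* if $\langle Qa_j,d\rangle\ne0$ for every pair $(S,T)$ and every $j\in T$ with $Qa_j\ne0$. This excludes finitely many hyperplanes, which depend only on $A$.

**The rank condition.** Following [18], we call $J$ *$n$-regular* if any $n$ or fewer columns of $A_J$ are linearly independent. For $n\le P$ and almost every $A$, every index set is $n$-regular.

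## 4. A minimization algorithm

Fix $b,c>0$; the values in [1] are $b=c=10^4$. PAM generates $z^s=(x^s,u^s)$ from a point $z^0\in\mathcal K$ by the two steps below, which we assume to be solved exactly.

### 4.1. The minimization with respect to $x$

The vector $x^{s+1}$ minimizes $G_\rho(x,u^s)+\frac1{2c}\|x-x^s\|^2$. If $K$ is its support, then

$$\big(A_K^TA_K+c^{-1}\mathrm{Id}\big)x^{s+1}_K=A_K^Td+c^{-1}x^s_K-\rho(\mathbf 1-u^s)_K. \tag{3}$$

### 4.2. The minimization with respect to $u$

The vector $u^{s+1}$ minimizes $G_\rho(x^{s+1},u)+\frac1{2b}\|u-u^s\|^2$. Since $u^s$ and $x^{s+1}$ are nonnegative, so is $u^{s+1}$, and

$$u^{s+1}=\operatorname{proj}_U\big(u^s+b(\rho x^{s+1}-\lambda\mathbf 1)\big). \tag{4}$$

In (4), one may replace $U$ by the affine hull of the smallest face of $U$ containing $u^{s+1}$.

The continuation scheme of [1] corresponds to $\kappa=\sigma(A)$ in the following algorithm.

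> **Algorithm 1.** Input: $\rho^{(0)}>0$ and $\kappa>0$. Start from $(0,0)$.
>
> **Preliminary stages:** for $p=0,1,\dots$, as long as $2^p\rho^{(0)}<\kappa\|d\|$, perform finitely many PAM iterations with $\rho=2^p\rho^{(0)}$. Any stopping rule is allowed.
>
> **Last stage:** run PAM with $\rho=\kappa\|d\|$ and return its limit.

## 5. Examples

**Example 1 (exceptional parameters).** Take the penalized form with $A=1$ and $d>0$, so that $d$ is generic and $\bar\rho=d$. For every $\rho>\max(d,\lambda/d)$, the pair

$$x=\lambda/\rho,\qquad u=1-(d-x)/\rho$$

is critical and infeasible. Thus no threshold makes all critical points feasible. If PAM starts at this pair, that value of $\rho$ is exceptional.

**Example 2 (non-generic data).** Take the constrained form with $A=\mathrm{Id}_{k+1}$ and $d=\mathbf 1$, so that $\bar\rho=1$. Let $b=c=10^4$. One iteration from $(0,0)$ with $\rho=1/2$ gives $u=\frac k{k+1}\mathbf 1$. By symmetry and (4), $u$ never changes again.

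For every final parameter $\rho\in(1,k+1)$, the limit is then $x=(1-\frac\rho{k+1})\mathbf 1$, which is not $k$-sparse. This interval contains $\sigma(A)\|d\|=\sqrt{k+1}$.

**Example 3 (dependent columns).** Take the constrained form with $k+1$ copies of one column $a$. Every $d$ is generic. Suppose that $\bar\rho=\langle a,d\rangle>0$, and start from $(0,\frac k{k+1}\mathbf 1)$. For every $\rho\in(\bar\rho,(k+1)\bar\rho)$, the same symmetry gives a limit with $k+1$ equal positive entries.

## 6. Conclusion

For generic data and parameters, and under a rank condition, the exactness of the reformulation extends from the minimizers of $G_\rho$ to the limit of PAM. Infeasible critical points remain present, but the iteration does not converge to them.

We do not claim that the limit is a global minimizer or that it saturates the constraint. We do not know whether the penalized form needs the rank condition. For a separable point spread function on $M\times M$ pixels, some $M+1$ columns are dependent. When $k\ge M$, or in the penalized form, one must then check the rank condition on the output or use Corollary 1.

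## 7. Mathematical justification of the algorithm

**Theorem 1 (Constrained form).** *Let $A$ and $d$ be arbitrary, and let $b,c>0$.*

1. *If $\rho>\bar\rho$, every local minimizer of $G_\rho$ is a local minimizer of $G$, and the two functionals have the same global minimizers.*
2. *For every $\rho>0$ and $z^0\in\mathcal K$, PAM converges R-linearly to a critical point $(x^*,u^*)$.*
3. *Let $d$ be generic and let $z^0\in\mathcal K$. There is a countable set $\mathcal E$ with the following property. If $\rho>\bar\rho$, $\rho\notin\mathcal E$, and the support of $x^*$ is $(k+1)$-regular, then $(x^*,u^*)$ is a local minimizer of $G$. In particular, $\|x^*\|_0\le k$.*

**Theorem 2 (Penalized form).** *The same three statements hold, with $P$-regular in place of $(k+1)$-regular. The last sentence of statement 3 becomes $u^*=\mathbf 1_{\operatorname{supp}x^*}$.*

From now on, *regular* means $(k+1)$-regular or $P$-regular, according to the form. The point $z^0$ may depend on $d$ in any way, so any warm start chosen independently of the final $\rho$ is covered. The next theorem has no exceptional parameter.

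**Theorem 3 (Continuation scheme).** *In either form, let $P\ge2$, $A\neq0$, $\kappa\ge\max_j\|a_j\|$ and $b,c,\rho^{(0)}>0$. For almost every $d\in\mathbb R^P$, every output of Algorithm 1 for which $x^*$ has a regular support is a local minimizer of $G$.*

**Corollary 1.** *Add $\frac\mu2\|x\|^2$ to $f$, for any $\mu>0$. In the penalized form, assume that no column of $A$ is zero. In the constrained form, assume that no column is the mean of a nonempty set of other columns. Then, for $d$ outside finitely many hyperplanes, statement 3 holds with no condition on the support.*

We first establish six lemmas and then prove these results.

**Lemma 1.** *A feasible critical point $(x^*,u^*)$ is a local minimizer of $G$. In the penalized form, it satisfies $u^*=\mathbf 1_{\operatorname{supp}x^*}$.*

*Proof.* Let $O=\{j:u_j^*=1\}$. The coupling term $\langle\mathbf 1-u^*,x\rangle$ vanishes for $x$ supported in $O$, so $x^*$ minimizes $f$ over such $x\ge0$. If $(x,u)$ is feasible and close to $(x^*,u^*)$, then $\operatorname{supp}x\subset\{j:u_j=1\}\subset O$. Hence $f(x)\ge f(x^*)$, which settles the constrained form.

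In the penalized form, optimality of $u^*$ gives $u_j^*=0$ when $x_j^*=0$, so $u^*=\mathbf 1_{\operatorname{supp}x^*}$. A nearby feasible pair has $u_j=1$ on $\operatorname{supp}x^*$. Thus $I(u)\geq I(u^*)$ as well. □

**Lemma 2.** *Let $\rho>\bar\rho$, let $(x^*,u^*)$ be an infeasible critical point, and put $r^*=d-Ax^*$. There are $\tau>0$ and a partition $J=S\cup T$ of the support of $x^*$ such that:*

- *$x_j^*>\tau$ and $u^*_j=1$ for $j\in S$;*
- *$x_j^*=\tau$ and $u_j^*>0$ for $j\in T$, and $u_j^*<1$ for at least one $j\in T$;*
- *$u^*_j=0$ and $\langle a_j,r^*\rangle<\rho$ for $j\notin J$.*

*Moreover,*

$$A_J^Tr^*=\rho(\mathbf 1-u^*)_J. \tag{5}$$

*In the penalized form, $\tau=\lambda/\rho$. In the constrained form, $\sum_j u_j^*=k$ and $|S|<k<|J|$.*

*Proof.* Optimality in $x$ gives (5). Hence $\langle Ax^*,r^*\rangle=\rho\langle\mathbf 1-u^*,x^*\rangle\ge0$, and $\langle a_j,r^*\rangle\le\bar\rho<\rho$ for all $j$. By (5), $u_j^*>0$ on $J$.

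In the penalized form, put $\tau=\lambda/\rho$. Optimality in $u$ gives $u_j^*=1$ if $x^*_j>\tau$, and $u_j^*=0$ if $x_j^*<\tau$.

In the constrained form, $|J|>k$, since otherwise an optimal $u$ would cancel the coupling term. Let $\tau>0$ be the $k$-th largest entry of $x^*$. For $u$ in the domain of $I$,

$$\langle x^*,u\rangle\le\sum_j(x_j^*-\tau)_++k\tau .$$

The bound is attained. Equality forces the same two implications, together with $\sum_j u_j=k$.

In both forms, $x_j^*<\tau$ therefore implies $u^*_j=0$, and hence $j\notin J$. Finally, infeasibility means that $u_j^*<1$ for some $j\in J$, and this index must lie in $T$. □

We call $(S,T)$ the *type* of the critical point. The point is *nondegenerate* if $u_j^*<1$ for all $j\in T$. A pair $(S,T)$ is *admissible* if $J$ is regular and, for some $d$ and some $\rho>\bar\rho$, it is the type of an infeasible critical point. For an admissible pair, $E\ne\{0\}$.

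**Lemma 3.** *Let $(S,T)$ be admissible.*

1. *$A_J$ is injective on $E^\perp$, and $QA_J\ne0$. In the penalized form, $QA\mathbf 1_T\neq0$.*
2. *There are a matrix $L$ and vectors $v,y,y'$, independent of $(\rho,d)$, such that every critical point of this type satisfies*

$$r^*=Qd-\frac\lambda\rho QA\mathbf 1_T+\rho v,\qquad x^*_J=Ld+\rho y+\frac\lambda\rho y'. \tag{6}$$

3. *If such a point is degenerate, then $\langle a_j,r^*\rangle=0$ for some $j\in T$ with $Qa_j\ne0$.*

*Proof.* Take a critical point of this type, and let $O=\{j:u_j^*=1\}\supset S$. By (5),

$$\langle a_j,r^*\rangle=0\quad(j\in O),\qquad\langle A\mathbf 1_T,r^*\rangle>0. \tag{7}$$

The columns of $A_O$ are independent. Indeed, $|O|\le k$ in the constrained form. In the penalized form they lie in the hyperplane orthogonal to $r^*\neq0$, so $P$-regularity forces $|O|<P$.

By (7), $A\mathbf 1_T$ is not in the span of the columns of $A_S$. This proves injectivity on $E^\perp$, and gives $QA\mathbf 1_T\ne0$ in the penalized form. In the constrained form, $\operatorname{rank}A_J\ge k+1>|S|+1=\dim V$, so $QA_J\ne0$. This proves 1.

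Write $x_J^*=\frac\lambda\rho\mathbf 1_T+w$ with $w\in E^\perp$. Then $Qr^*=Qd-\frac\lambda\rho QA\mathbf 1_T$. By (5), $\langle r^*,a_i\rangle=0$ for $i\in S$. In the constrained form we also have $\langle r^*,A\mathbf 1_T\rangle=\rho(|J|-k)$. The component of $r^*$ in $V$ is therefore $\rho v$ for a fixed vector $v$. Since $A_Jw=d-r^*-\frac\lambda\rho A\mathbf 1_T$, injectivity gives the formula for $x_J^*$. This proves 2.

For 3, take $j\in T\cap O$. If $a_j$ belonged to $V$, then (7) would place it in the span of the columns of $A_S$. This contradicts the independence of the columns of $A_O$. □

We use (6) to define $r^*(\rho,d)$ and $x_J^*(\rho,d)$ for *all* $\rho>0$ and all $d$, whether or not they come from a critical point.

**Lemma 4.** *For every $\rho>0$ and $z^0\in\mathcal K$, PAM converges R-linearly to a critical point.*

*Proof.* We follow [16]. Let $q$ be the quadratic function equal to $G_\rho$ on $\mathcal K$, and let $N_{\mathcal K}$ denote the normal cone. Put $\mathcal C=\{z:0\in\nabla q(z)+N_{\mathcal K}(z)\}$. The points of $\mathcal C$ are critical, because $q$ is biconvex and negative entries of $u$ never lower $G_\rho$.

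If $z,z'\in\mathcal C$ lie in the relative interior of the same face of $\mathcal K$, then

$$q(z)-q(z')=\tfrac12\langle\nabla q(z)+\nabla q(z'),z-z'\rangle=0.$$

Thus $q(\mathcal C)$ is finite.

Put $\delta_s=\|z^{s+1}-z^s\|$. Below, $C$ denotes constants independent of $s$. The two proximal steps give

$$\delta_s^2\le C\big(q(z^s)-q(z^{s+1})\big).$$

Their optimality conditions give $e^s\in\nabla q(z^{s+1})+N_{\mathcal K}(z^{s+1})$ with $\|e^s\|\le C\delta_s$. Since $q\ge0$ on $\mathcal K$, the values $q(z^s)$ decrease to a limit $q_\infty$, and $\delta_s\to0$.

Robinson's theorem [19] states that a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. We apply it to $(\nabla q+N_{\mathcal K})^{-1}$ at $0$. For large $s$, it provides $\bar z^s\in\mathcal C$ with $\|z^{s+1}-\bar z^s\|\le C\delta_s$.

Expanding $q$ at each of these two points and using their optimality conditions gives $|q(z^{s+1})-q(\bar z^s)|\le C\delta_s^2$. As $q(\mathcal C)$ is finite, $q(\bar z^s)=q_\infty$ for large $s$. Consequently,

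$$q(z^{s+1})-q_\infty\le C\big(q(z^s)-q(z^{s+1})\big).$$

Hence $q(z^s)-q_\infty$ and $\delta_s$ decay geometrically, and $z^s$ converges R-linearly to a point of the closed set $\mathcal C$. □

The next lemma constructs unstable modes that depend analytically on a parameter. For an admissible pair, put $H=A_J^TA_J$.

**Lemma 5.** *Let $(S,T)$ be admissible. For $i=1,\dots,\dim E$, there are analytic functions $\zeta_i:[0,1)\to\mathbb R^J$ and $\gamma_i:[0,1)\to\mathbb R$ with the following properties.*

1. *$(H+\frac\nu c\mathrm{Id})\zeta_i(\nu)=\gamma_i(\nu)\Pi\zeta_i(\nu)$.*
2. *The vectors $QA_J\zeta_i(0)$ span the range of $QA_J$.*
3. *The function*

$$\rho_i(\nu)=\Big(\frac{\nu\,\gamma_i(\nu)}{b(1-\nu)}\Big)^{1/2} \tag{8}$$

*is analytic on $(0,1)$, maps $(0,1)$ onto $(0,\infty)$, and tends to $0$ as $\nu\to0$.*

*Proof.* Put $H_\nu=H+\frac\nu c\mathrm{Id}$. By Lemma 3, this matrix is positive definite on $E^\perp$ for $\nu$ in some interval $(-\varepsilon,1)$. For $h\in E$, there is therefore a unique $Z_\nu h\in h+E^\perp$ such that $H_\nu Z_\nu h\in E$.

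The Schur complement $C_\nu=H_\nu Z_\nu$ is a symmetric operator on $E$. Both $Z_\nu$ and $C_\nu$ are analytic in $\nu$. For $\nu\ge0$,

$$\langle h,C_\nu h\rangle=\langle Z_\nu h,H_\nu Z_\nu h\rangle\ge\tfrac\nu c\|h\|^2. \tag{9}$$

By Rellich's theorem [20, Ch. II, §6], an analytic family of symmetric matrices on an interval has analytic eigenvalues and an analytic orthonormal basis of eigenvectors. Denote them by $\gamma_i(\nu)$ and $h_i(\nu)$, and set $\zeta_i=Z_\nu h_i$. Then 1 holds.

Since $QA_J$ vanishes on $E^\perp$, we have $QA_J\zeta_i(0)=QA_Jh_i(0)$, which gives 2.

By (9), $\gamma_i(\nu)\ge\nu/c$. Thus $\rho_i$ is positive and analytic on $(0,1)$, with limits $0$ and $+\infty$ at the endpoints. This gives 3. □

Fix the supports and faces used in the first $s$ iterations. Formulas (3) and (4) then express $z^s$ through a map

$$\Phi(\rho,z^0,d)=(\hat x,\hat u)$$

that is polynomial in $\rho$ and affine in $(z^0,d)$. Let $\mathcal F$ be the countable family of all these maps, over all $s$. Each of them is defined for all values of its arguments, even where it no longer describes PAM.

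For an admissible pair, an index $i$, a map $\Phi\in\mathcal F$ and $\nu\in(0,1)$, define

$$\ell(\nu,z^0,d)=\langle A_J\zeta_i(\nu),r^*\rangle+\Big\langle\zeta_i(\nu),\ \rho(\hat u-\mathbf 1)_J+\frac\nu c(\hat x_J-x_J^*)\Big\rangle. \tag{10}$$

Here $\rho=\rho_i(\nu)$, the vectors $r^*$ and $x_J^*$ are given by (6), and $(\hat x,\hat u)=\Phi(\rho,z^0,d)$. The function $\ell$ is analytic, and it is affine in $(z^0,d)$.

**Lemma 6.** *Let $\rho>\bar\rho$. Suppose that PAM, started at $z^0$, converges to a nondegenerate infeasible critical point of admissible type $(S,T)$. Then there is $\Phi\in\mathcal F$ such that $\ell(\nu,z^0,d)=0$ for every $i$ and every $\nu$ with $\rho_i(\nu)=\rho$.*

*Proof.* We first show that the active sets stabilize, by the usual argument for exposed faces [21].

For $j\notin J$, the $j$-th partial derivative of the objective of the $x$-step, evaluated at $x^{s+1}$, tends to $\rho-\langle a_j,r^*\rangle>0$. Hence $x_j^{s+1}=0$ for large $s$. The support of $x^s$ is therefore eventually $J$.

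Let $F$ be the face of $U$ on which $\langle\rho x^*-\lambda\mathbf 1,\cdot\rangle$ is maximal. By Lemma 2 and nondegeneracy, its direction space is $E$ and $u^*$ lies in its relative interior. By (4), $u^{s+1}$ maximizes over $U$ the linear form given by

$$\rho x^{s+1}-\lambda\mathbf 1-b^{-1}(u^{s+1}-u^s).$$

This vector tends to $\rho x^*-\lambda\mathbf 1$. Since $U$ has finitely many vertices, $u^{s+1}\in F$ for large $s$. As $u^s\to u^*$, it eventually lies in the relative interior of $F$. The displayed vector is then orthogonal to $E$, and so is its limit.

Put $\xi^s=(x^s-x^*)_J$ and $\eta^s=(u^s-u^*)_J$. By (3), (5) and the preceding paragraph, there is $s_0$ such that, for $s\ge s_0$,

$$(H+c^{-1}\mathrm{Id})\xi^{s+1}=c^{-1}\xi^s+\rho\eta^s,\qquad\eta^{s+1}=\eta^s+\rho b\,\Pi\xi^{s+1}. \tag{11}$$

Take $i$ and $\nu$ with $\rho_i(\nu)=\rho$. Write $\zeta=\zeta_i(\nu)$ and $\gamma=\gamma_i(\nu)$, and set

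$$m_s=\Big\langle\zeta,\ \rho\eta^s+\frac\nu c\xi^s\Big\rangle .$$

Take the inner product of the first equation of (11) with $\nu\zeta$. By Lemma 5 and the identity $\nu\gamma=(1-\nu)\rho^2b$,

$$\nu\rho\langle\zeta,\eta^s\rangle+\frac\nu c\langle\zeta,\xi^s\rangle=(1-\nu)\Big(\rho^2b\,\langle\Pi\zeta,\xi^{s+1}\rangle+\frac\nu c\langle\zeta,\xi^{s+1}\rangle\Big).$$

Add $(1-\nu)\rho\langle\zeta,\eta^s\rangle$ to both sides and use the second equation of (11). This gives

$$m_s=(1-\nu)\,m_{s+1}.$$

Since $m_s\to0$ and $0<\nu<1$, it follows that $m_{s_0}=0$.

Finally, choose $\Phi$ so that $z^{s_0}=\Phi(\rho,z^0,d)$. By (5), $\rho\eta^{s_0}=\rho(u^{s_0}-\mathbf 1)_J+A_J^Tr^*$. Therefore $m_{s_0}=\ell(\nu,z^0,d)$. □

We can now prove the main results.

*Proof of Theorems 1 and 2.*

**Statement 1.** A local minimizer $(x^*,u^*)$ of $G_\rho$ is critical. Suppose that it is infeasible. Lemma 2 gives $j\in T$ with $0<u_j^*<1$. In the constrained form, there is a second such index $j'$, because $\sum_l u_l^*$ is an integer.

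Change $u_j^*$ slightly, and in the constrained form change $u_{j'}^*$ by the opposite amount. The value of $G_\rho$ does not change, so the new pair is also a local minimizer. Equation (5) then holds for two different values of $u_j$ with the same $r^*$, which is impossible.

Local minimizers of $G_\rho$ are thus feasible, and Lemma 1 applies to them. A quadratic function bounded below on a polyhedron attains its minimum [22], so $G_\rho$ has a global minimizer, which is feasible. Since $G_\rho\le G$, with equality at feasible pairs, the two functionals have the same minimum and the same global minimizers.

**Statement 2** is Lemma 4.

**Statement 3.** Fix a generic $d$ and a point $z^0$. By Lemma 1, it suffices to show that only countably many $\rho>\bar\rho$ give an infeasible limit of admissible type. There are finitely many types, so we fix one.

Suppose first that the limit is degenerate. By Lemma 3, some $j\in T$ with $Qa_j\ne0$ satisfies

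$$\langle Qa_j,d\rangle-\frac\lambda\rho\langle Qa_j,A\mathbf 1_T\rangle+\rho\langle a_j,v\rangle=0. \tag{12}$$

The first term is nonzero because $d$ is generic. Hence (12) has at most two solutions $\rho$ for each $j$.

Suppose now that the limit is nondegenerate. We study (10) as $\nu\to0$. In this limit $\rho_i(\nu)\to0$, while $\hat x$ and $\hat u$ stay bounded because they are polynomial in $\rho$.

In the constrained form, $\lambda=0$, so (6) gives

$$\ell(\nu,z^0,d)\longrightarrow\langle QA_J\zeta_i(0),d\rangle. \tag{13}$$

By Lemma 3, $Qa_j\neq0$ for some $j\in J$, and necessarily $j\in T$. Genericity then shows that $d$ is not orthogonal to the range of $QA_J$. By Lemma 5, the limit (13) is nonzero for some $i$.

In the penalized form, (6) gives

$$\rho_i(\nu)\,\ell(\nu,z^0,d)\longrightarrow-\lambda\langle QA_J\zeta_i(0),A\mathbf 1_T\rangle. \tag{14}$$

The range of $QA_J$ contains $QA\mathbf 1_T$, and $\langle QA\mathbf 1_T,A\mathbf 1_T\rangle=\|QA\mathbf 1_T\|^2>0$. So the limit (14) is nonzero for some $i$.

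Fix such an $i$, which does not depend on $\Phi$. For every $\Phi\in\mathcal F$, the analytic function $\ell(\cdot,z^0,d)$ is not identically zero on $(0,1)$, so it has countably many zeros. As $\rho_i$ is onto $(0,\infty)$, Lemma 6 shows that $\rho$ is the image under $\rho_i$ of one of these zeros. The family $\mathcal F$ is countable, and the statement follows. □

*Proof of Theorem 3.* By (2), $\kappa\|d\|>\bar\rho$ unless $d$ is a nonnegative multiple of a column. Such $d$ form a null set, since $P\ge2$.

By (3) and (4), the preliminary stages end at $z^0=\psi(d)$, where $\psi$ belongs to a countable family of affine maps. This family does not depend on $d$ or on the stopping rule. Fix $\psi$ and an admissible type. By Lemma 1, it suffices to show that the data leading to an infeasible limit of this type form a null set.

We use two standard facts. A nonzero analytic function on a connected analytic manifold has a null zero set. A $C^1$ map between manifolds of equal dimension sends null sets to null sets.

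If the limit is degenerate, then (12) holds with $\rho=\kappa\|d\|$ and $Qa_j\neq0$. The left-hand side is analytic in $d$ on the connected set $\mathbb R^P\setminus\{0\}$. It is nonconstant on each sphere centered at $0$, so it vanishes only on a null set.

For nondegenerate limits, use Lemmas 3 and 5 to choose $i$ with $QA_J\zeta_i(0)\ne0$. Fix $\Phi\in\mathcal F$. The function $d\mapsto\ell(\nu,\psi(d),d)$ is affine. By (6) and (10), its gradient tends to $QA_J\zeta_i(0)$ as $\nu\to0$, in both forms. For small $\nu$, it therefore cannot vanish on a whole sphere.

For $\nu\in(0,1)$ and $\theta$ on the unit sphere $\mathbb S^{P-1}$, put $D(\nu,\theta)=\kappa^{-1}\rho_i(\nu)\theta$. The function

$$(\nu,\theta)\longmapsto\ell\big(\nu,\psi(D(\nu,\theta)),D(\nu,\theta)\big)$$

is analytic and not identically zero on the connected manifold $(0,1)\times\mathbb S^{P-1}$. Its zero set is null, and so is the image of that set under $D$.

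By Lemma 6 and the surjectivity of $\rho_i$, every $d$ leading to a nondegenerate limit of the given type lies in such an image. A countable union over $\Phi$, $\psi$ and the types completes the proof. □

*Proof of Corollary 1.* The modified data term is the least-squares term associated with

$$\tilde A=\begin{pmatrix}A\\ \sqrt\mu\,\mathrm{Id}\end{pmatrix},\qquad\tilde d=\begin{pmatrix}d\\0\end{pmatrix}.$$

The columns of $\tilde A$ are independent, so every support is regular. For $x\ge0$, with $r=d-Ax$ and $\tilde r=\tilde d-\tilde Ax$, we have

$$\langle\tilde a_j,\tilde r\rangle=\langle a_j,r\rangle-\mu x_j,\qquad\langle\tilde Ax,\tilde r\rangle=\langle Ax,r\rangle-\mu\|x\|^2.$$

The threshold of $(\tilde A,\tilde d)$ is therefore at most that of $(A,d)$.

It remains to show that $\tilde d$ is generic for $d$ outside finitely many hyperplanes. Take $(S,T)$ and $j\in T$ with $\tilde Q\tilde a_j\neq0$. Write $\tilde Q\tilde a_j=\tilde A_Jw$, with $0\ne w\in \mathbf 1_{\{j\}}+E^\perp$. Orthogonality to $\tilde A_JE^\perp$ gives $(A_J^TA_J+\mu\,\mathrm{Id})w\in E$. Moreover, $\langle\tilde Q\tilde a_j,\tilde d\rangle=\langle A_Jw,d\rangle$, so we only need $A_Jw\neq0$.

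Suppose that $A_Jw=0$. Then $w\in E$, and hence $w=\Pi\mathbf 1_{\{j\}}$. In the penalized form, this gives $a_j=0$. In the constrained form, $w\ne0$ forces $|T|\ge2$, and $A_Jw=0$ says that $a_j$ is the mean of the other columns indexed by $T$. Both cases are excluded by assumption. □

## References

1. A. Bechensteen, L. Blanc-Féraud, and G. Aubert, "New $\ell_2-\ell_0$ algorithm for single-molecule localization microscopy," Biomed. Opt. Express **11**, 1153 (2020).
2. G. Yuan and B. Ghanem, "Sparsity constrained minimization via mathematical programming with equilibrium constraints," arXiv:1608.04430.
3. H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems," Math. Oper. Res. **35**, 438–457 (2010).
4. J. Gotoh, A. Takeda, and K. Tono, "DC formulations and algorithms for sparse optimization problems," Math. Program. **169**, 141–176 (2018).
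5. D. Bertsimas, M. S. Copenhaver, and R. Mazumder, "The trimmed lasso: sparsity and robustness," arXiv:1708.04527.
6. T. Amir, R. Basri, and B. Nadler, "The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty," SIAM J. Math. Data Sci. **3** (2021).
7. S. Yagishita and J. Gotoh, "Exact penalization at d-stationary points of cardinality- or rank-constrained problem," arXiv:2209.02315.
8. W. Bian and X. Chen, "A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty," SIAM J. Numer. Anal. **58**, 858–883 (2020).
9. J.-S. Pang, M. Razaviyayn, and A. Alvarado, "Computing B-stationary points of nonsmooth DC programs," Math. Oper. Res. **42**, 95–118 (2017).
10. S. Nakayama and J. Gotoh, "On the superiority of PGMs to PDCAs in nonsmooth nonconvex sparse regression," Optim. Lett. **15** (2021).
11. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," Math. Program. **176**, 311–337 (2019).
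12. Q. Li, Z. Zhu, and G. Tang, "Alternating minimizations converge to second-order optimal solutions," in *Proc. ICML* (2019).
13. D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," Found. Comput. Math. **22**, 561–606 (2022).
14. A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," preprint (2025).
15. S. Lämmel and V. Shikhman, "Critical point theory for sparse recovery," arXiv:2002.10913.
16. Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," SIAM J. Optim. **2**, 43–54 (1992).
17. L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," Pac. J. Optim. **8**, 667–698 (2012).
18. A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," SIAM J. Optim. **23**, 1480–1509 (2013).
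19. S. M. Robinson, "Some continuity properties of polyhedral multifunctions," Math. Program. Study **14**, 206–214 (1981).
20. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. (Springer, 1976).
21. J. V. Burke and J. J. Moré, "Exposing constraints," SIAM J. Optim. **4**, 573–595 (1994).
22. M. Frank and P. Wolfe, "An algorithm for quadratic programming," Naval Res. Logist. Q. **3**, 95–110 (1956).
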